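\documentclass[leqno,11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{condition}[theorem]{Condition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\M}{\mathbb M}
\newcommand{\K}{\mathbb K}
\newcommand{\U}{\mathbb U}
\newcommand{\X}{\mathbb X}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\QQ}{\mathbb Q}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{Limit Values for Nonexpansive Piecewise Deterministic Control Problems with State-Dependent Jump Rates}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the discounted and time-averaged values of controlled piecewise deterministic Markov processes of switch type with a compact invariant set. Goreac proved that they converge under an explicit nonexpansivity condition, provided that the jump rates do not depend on the continuous component. We lift this restriction in two situations. First, if a $\chi^2$ discrepancy between the rates is dominated by the mean-square dissipation, which may vanish, the values converge uniformly. This contains Goreac's theorem. Second, suppose that the dynamics is nonexpansive, does not rotate, and has finite orbits in the undissipated directions. Then the values converge pointwise for all Lipschitz rates such that the set of possible mode transitions does not depend on the state. In the second situation the limit can be discontinuous, so the values need not be equicontinuous. We apply the results to a model of phage $\lambda$ and to affine systems, and we show that nonexpansivity alone is not sufficient.
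\end{abstract}

\section{Introduction}

This paper concerns the long-run optimal control of piecewise deterministic Markov processes (PDMP, see \cite{Davis}) when no ergodicity is available. Our aim is to let the jump rates depend on the whole state. This matters in gene networks, where regulation consists precisely in concentrations acting on switching rates.

A switch process is a pair $(\Gamma,X)$. The mode $\Gamma$ takes finitely many values. The component $X\in\R^N$ follows a controlled flow, and it may jump when the mode changes. For a running cost $h$, one asks whether the Abel and Ces\`aro values
\begin{equation}\label{values}
v^\delta=\inf_u\delta\,\E\int_0^\infty e^{-\delta t}h(\Gamma_t,X_t,u_t)\,dt,\qquad
V_T=\inf_u\frac1T\,\E\int_0^Th(\Gamma_t,X_t,u_t)\,dt
\end{equation}
have a common limit as $\delta\to0$ and $T\to\infty$. The limit is allowed to depend on the initial state.

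Under ergodicity assumptions, average control of PDMP is treated in \cite{CD}. Quincampoix and Renault \cite{QR} replaced ergodicity by nonexpansivity for deterministic systems, and \cite{BGQ} did so for diffusions. Goreac \cite[Theorem 7]{G} carried this method over to switch processes. His coupling lets two trajectories share one mode process, and it therefore requires rates that do not depend on $X$.

Abstract results in dynamic programming give stronger conclusions: general means and a representation of the limit \cite{R14,RV}, and uniform or pathwise uniform values \cite{R11,VZ}. They rest on the equicontinuity or total boundedness of a family of value functions, or on 1-Lipschitz transitions. Without such hypotheses, linear programming gives upper and lower bounds, which agree when there is no duality gap \cite{AGG}. For uncontrolled switch processes, state-dependent rates are handled in \cite{BLMZ,CH} under uniform or average contraction.

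We prove two extensions of \cite[Theorem 7]{G}. As there, a compact invariant set is assumed.

Theorem \ref{T1} keeps the conclusion of uniform convergence. It only asks for nonexpansivity in mean square, and it lets the rates vary with the state as long as their $\chi^2$ discrepancy is dominated by the dissipation. In \cite{G} this discrepancy is zero.

Theorem \ref{T2}, our main contribution, also covers rates that vary along directions in which nothing contracts. We assume that the set of possible mode transitions does not depend on the state. On each recurrent part of the system we ask either for the hypothesis of Theorem \ref{T1}, or for a nonexpansive dynamics that does not rotate and has finite orbits in the undissipated directions. In the second case no bound links the rates to the dissipation. The limit value then exists at every point, and it is a uniform value. It can be discontinuous (Proposition \ref{Pdisc}). In that case $(v^\delta)$ is not totally bounded, so neither the abstract criterion \cite[Theorem 4]{G} nor the compactness theorems quoted above apply.

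The proof of Theorem \ref{T2} does not compare optimal trajectories from nearby points. It shows that every ergodic stationary regime can be replaced by a strategy of almost the same cost that withstands a permanent small change of the rates. Several ingredients are borrowed. The reduction to stationary regimes adapts \cite{RV,VZ}. Driving two trajectories by the same jumps and then comparing their laws is classical for place-dependent random iterations \cite{BDEG} and in asymptotic coupling \cite{HMS}. End components come from finite Markov decision processes \cite{dA}, and our no-rotation inequality is a form of paracontraction \cite{EKN}.

Section \ref{S2} describes the model, and Section \ref{S3} states the assumptions and the two theorems. Section \ref{S4} contains applications and counterexamples. The theorems are proved in Sections \ref{S5} and \ref{S6}. The Appendix proves a standard dynamic programming lemma.

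\section{Preliminaries}\label{S2}

\subsection{Notations}

The set $\M$ is finite and $\U$ is a compact metric space. The norm $|\cdot|$ on $\R^N$ comes from an inner product $\langle\cdot,\cdot\rangle$, not necessarily the canonical one.

A \emph{relaxed control} is a Borel family $r=(r_t)_{t\ge0}$ of probability measures on $\U$. We identify it with the probability measure $\bar r(dt,du)=e^{-t}r_t(du)\,dt$. It is \emph{carried by} a set $B\subset\U$ if $\bar r(\R_+\times B)=1$. We use three classical facts (see \cite{Warga} and \cite[Chapter 4]{Davis}). The set $\mathcal R$ of relaxed controls is compact and metrizable for weak convergence. Piecewise constant controls with values in any given dense subset of $\U$ are dense in $\mathcal R$. For a bounded continuous vector field which is uniformly Lipschitz in the state, the trajectory depends continuously on the initial point and on $r$, locally uniformly in time.

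We also use the Kuratowski--Ryll-Nardzewski theorem: a correspondence between compact metric spaces with closed graph and nonempty values has a Borel selector.

\subsection{Controlled Switch Processes}

For $\gamma\in\M$ and $\theta\ne\gamma$ we are given a vector field $f_\gamma(x,u)$, a rate $q_\gamma(\theta,x,u)\ge0$, a jump $g_\gamma(\theta,x,u)$ and a cost $h(\gamma,x,u)$. They are bounded and continuous on $\R^N\times\U$, and Lipschitz in $x$ uniformly in $u$. In mode $\gamma$ the state follows $\dot x=f_\gamma(x,u)$. At rate $q_\gamma(\theta,x,u)$ the process jumps to $(\theta,x+g_\gamma(\theta,x,u))$. We write $\lambda_\gamma=\sum_{\theta\neq\gamma}q_\gamma(\theta,\cdot)$.

\emph{Admissible controls} are those of \cite{G}. After the $n$-th jump, the control is a Borel function of $n$, of the post-jump position, and of the time elapsed since that jump.

\subsection{Definitions}

\subsubsection{Invariance}

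Throughout the paper, $\K\subset\R^N$ is a nonempty compact \emph{invariant} set. This means that the flow of each $f_\gamma(\cdot,u)$ maps $\K$ into itself, and that $x+g_\gamma(\theta,x,u)\in\K$ whenever $x\in\K$ and $q_\gamma(\theta,x,u)>0$. The almost sure invariance assumed in \cite{G} implies this, as one sees by using constant controls up to the first jump. By density, relaxed trajectories also stay in $\K$.

We put $\X=\M\times\K$. In the examples, the data are only specified on $\K$.

\subsubsection{Value Functions and Strategies}

The functions $v^\delta$ and $V_T$ on $\X$ are defined by \eqref{values}, with infima over admissible controls.

An affine change of $h$ and a linear change of time preserve our hypotheses and conclusions. Except in Section \ref{S4}, we therefore assume that
\[
0\le h\le1,\qquad \lambda_\gamma\le\tfrac12 .
\]
We add fictitious jumps by setting $q_\gamma(\gamma,\cdot)=1-\lambda_\gamma$ and $g_\gamma(\gamma,\cdot)=0$. The process can then be observed at the rings of a Poisson clock of rate one.

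A \emph{stage} from $z=(\gamma,x)$ under $r\in\mathcal R$ runs as follows. Let $\dot x_t=\int f_\gamma(x_t,u)\,r_t(du)$ and $x_0=x$. Draw $(\tau,u)$ from $\bar r$, and then $\theta$ from $q_\gamma(\cdot,x_\tau,u)$. The stage cost and the next state are
\[
H=h(\gamma,x_\tau,u),\qquad Z=(\theta,\ x_\tau+g_\gamma(\theta,x_\tau,u)).
\]
Put $c(z,r)=\E H$ and $P\varphi(z,r)=\E\varphi(Z)$. The function $c$ is continuous on $\X\times\mathcal R$, and so is $P\varphi$ for $\varphi\in C(\X)$.

A \emph{strategy} $\sigma$ chooses the relaxed control $r_k$ of stage $k\ge1$ as a Borel function of the initial state $Z_0$, of the outcomes $(\tau_j,u_j,\theta_j)_{j<k}$, and of an independent random seed. We write $Z_k=(\Gamma_k,X_k)$ for the state after stage $k$, $X_{k-}$ for the position just before the $k$-th ring, and $H_k$ for the cost of stage $k$. By thinning, every admissible control is a strategy.

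Let $J^\delta(z,\sigma)$ and $J_T(z,\sigma)$ be the expected Abel and Ces\`aro averages under $\sigma$, with $h$ integrated against the current relaxed control. Let $C_n(z,\sigma)=\E\sum_{k=1}^nH_k$. Since $\PP(\tau>t)=e^{-t}$, the number $C_n$ is the expected running cost up to the time $t_n$ of the $n$-th ring. For $n=\lfloor T\rfloor$ we have $\E|t_n-T|\le\sqrt T+1$. This and an integration by parts give
\begin{equation}\label{compare}
|TJ_T-C_{\lfloor T\rfloor}|\le\sqrt T+1,\qquad J^\delta=\int_0^\infty se^{-s}J_{s/\delta}\,ds .
\end{equation}
The next lemma is proved in the Appendix.

\begin{lemma}\label{Ldpp}
The function $v^\delta$ is continuous on $\X$, and $v^\delta=\inf_\sigma J^\delta(\cdot,\sigma)$.
\end{lemma}

A function $v^*$ is the \emph{uniform value} if, for all $z\in\X$ and $\eps>0$, there are $\sigma_\eps$ and $T_0$ such that
\[
J_T(z,\sigma_\eps)-\eps\le v^*(z)\le J_T(z,\sigma)+\eps\quad\text{for all }T\ge T_0\text{ and all }\sigma .
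\]
The strategy $\sigma_\eps$ may be relaxed and randomized, whereas $v^\delta$ and $V_T$ always refer to admissible controls.

\subsubsection{Stationary Measures}

Let $\mathcal I$ be the compact convex set of probability measures $m$ on $\X\times\mathcal R$ such that $\int(P\varphi-\varphi)\,dm=0$ for all $\varphi\in C(\X)$. Write $m=m_0(dz)\,K_m(z,dr)$ and $\bar c(m)=\int c\,dm$. The strategy $\sigma_m$ draws $r_k$ from $K_m(Z_{k-1},\cdot)$. If $Z_0$ has law $m_0$, the sequence $(Z_{k-1},r_k,\tau_k,u_k,\theta_k)_{k\ge1}$ is stationary.

We call $m$ \emph{ergodic} if it is an extreme point of $\mathcal I$. In that case $m_0$ is an extreme invariant law of the Markov chain $(Z_k)$, so the stationary sequence is ergodic.

Finally, $\mathcal W$ is the set of upper semicontinuous functions $w:\X\to[0,1]$ such that
\[
w(z)\le Pw(z,r)\ \text{ for all }(z,r),\qquad \int w\,dm_0\le\bar c(m)\ \text{ for all ergodic }m .
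\]

\section{Assumptions and Main Results}\label{S3}

Given $\gamma\in\M$, $x,y\in\K$ and $u,u'\in\U$, we write $\xi=x-y$ and
\begin{gather*}
\Delta f=f_\gamma(x,u)-f_\gamma(y,u'),\qquad \Delta g_\theta=g_\gamma(\theta,x,u)-g_\gamma(\theta,y,u'),\\
\chi=\sum_{\theta\ne\gamma}\frac{\big(q_\gamma(\theta,x,u)-q_\gamma(\theta,y,u')\big)^2}{q_\gamma(\theta,y,u')}.
\end{gather*}
Here $0/0=0$ and $a/0=\infty$ for $a>0$, which makes $\chi$ lower semicontinuous.

\subsection{An Entropic Nonexpansivity Condition}

The first condition concerns a closed set $A\subset\M\times\U$.

\begin{condition}\label{Cent}
There are $\kappa>0$ and $L\ge0$ such that, for all $(\gamma,u)\in A$ and $x,y\in\K$, some $u'\in\U$ satisfies
\begin{gather}
2\langle\Delta f,\xi\rangle+\sum_{\theta\ne\gamma}q_\gamma(\theta,x,u)\big(|\xi+\Delta g_\theta|^2-|\xi|^2\big)+\kappa\chi\le0,\label{ent1}\\
h(\gamma,y,u')\le h(\gamma,x,u)+L|\xi|.\label{ent2}
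\end{gather}
\end{condition}

\subsection{First Main Result (Uniform Convergence)}

\begin{theorem}\label{T1}
Assume Condition \ref{Cent} for $A=\M\times\U$. Then $v^\delta$ and $V_T$ converge uniformly on $\X$ to the same function $v^*$. This function is the uniform value and the largest element of $\mathcal W$, and
\[
|v^*(\gamma,x)-v^*(\gamma,y)|\le\big(\sqrt2L+\kappa^{-1/2}\big)|x-y| .
\]
\end{theorem}

\begin{remark}
Theorem \ref{T1} contains \cite[Theorem 7]{G}. There $\U=U\times V$, and the rates $\lambda_\gamma(u)Q^0(\gamma,u,\{\theta\})$ depend on neither $x$ nor $v\in V$. Condition 5 of \cite{G} matches $(u,v)$ with some $(u,w)$ for which $\langle\Delta f,\xi\rangle\le0$, $|\xi+\Delta g_\theta|\le|\xi|$ for all $\theta$, and \eqref{ent2} holds. For this choice $\chi=0$, so \eqref{ent1} holds.

If $Q^0$ is only measurable in $u$, replace $U$ by the closure of the graph of $u\mapsto Q^0(\cdot,u,\cdot)$. The data become continuous. The nearly optimal admissible controls used in our proof can be chosen with values in the graph itself (see the Appendix).
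\end{remark}

\subsection{A Framework for Undissipated Directions}

If a control freezes the continuous component while the rates still depend on it, then \eqref{ent1} fails for $u'=u$. We now turn to such systems.

\begin{condition}\label{Csupp}
For all $\gamma\ne\theta$ and all $u$, the function $q_\gamma(\theta,\cdot,u)$ is either positive on $\K$ or zero on $\K$.
\end{condition}

This is automatic for state-independent rates. Rates may still vanish, or be arbitrarily small, for some controls. Let $S_\gamma(u)$ be the set of modes $\theta\ne\gamma$ whose rate is positive. For each $\theta$, the set $\{u:\theta\in S_\gamma(u)\}$ is open.

\begin{definition}
Let $A\subset\M\times\U$ be closed and nonempty, and let $\M_A$ be its projection on $\M$. Draw an edge $\gamma\to\theta$ whenever $\theta\in S_\gamma(u)$ for some $(\gamma,u)\in A$. The set $A$ is an \emph{end component} if no edge leaves $\M_A$ and the graph on $\M_A$ is strongly connected.
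\end{definition}

In the next condition, $\Delta f$ and $\Delta g_\theta$ are computed with $u'=u$.

\begin{condition}\label{Cconf}
There are symmetric nonnegative matrices $D_\gamma(u)$ and $D_\gamma(\theta,u)$, continuous in $u$ and possibly zero, with the following properties.

(i) (No rotation.) For each $(\gamma,u)\in A$ there is $\kappa=\kappa(\gamma,u)>0$ such that, for all $x,y\in\K$ and $\theta\in S_\gamma(u)$,
\begin{align*}
-\langle\Delta f,\xi\rangle&\ge\max\big\{\langle D_\gamma(u)\xi,\xi\rangle,\ \kappa|\Delta f|^2\big\},\\
|\xi|^2-|\xi+\Delta g_\theta|^2&\ge\max\big\{\langle D_\gamma(\theta,u)\xi,\xi\rangle,\ \kappa|\Delta g_\theta|^2\big\}.
\end{align*}

(ii) (Finite undissipated orbits.) Let $E$ be the sum of the ranges of $D_\gamma(u)$ and $D_\gamma(\theta,u)$ over $(\gamma,u)\in A$ and $\theta\in S_\gamma(u)$. Let $\Pi$ be the orthogonal projection onto $E^\perp$. For these $\gamma,u,\theta$ and for $x\in\K$, we have $\Pi f_\gamma(x,u)=0$, and $\Pi g_\gamma(\theta,x,u)$ depends on $x$ only through $\Pi x$. Every point of $\Pi\K$ has a finite orbit under the semigroup generated by the maps $\Pi x\mapsto\Pi(x+g_\gamma(\theta,x,u))$.
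\end{condition}

Condition \ref{Cconf} does not involve $h$, and it involves the rates only through the sets $S_\gamma(u)$.

\subsection{Second Main Result (Limit Value without Equicontinuity)}

\begin{theorem}\label{T2}
Assume Condition \ref{Csupp}. Assume that every end component satisfies Condition \ref{Cent} or Condition \ref{Cconf}; the constants, the matrices and the inner product may depend on the end component. Then:

(i) $v^\delta$ and $V_T$ converge at every point of $\X$ to the same limit $v^*$;

(ii) $v^*$ is the uniform value and the largest element of $\mathcal W$, and in particular it is upper semicontinuous;

(iii) $v^\delta$ converges uniformly if and only if $v^*$ is continuous, and in that case $V_T$ converges uniformly too.
\end{theorem}

No nonexpansivity is required of the pairs $(\gamma,u)$ that belong to no end component. For affine systems, finiteness of the orbits is automatic.

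\begin{corollary}\label{Caff}
Let $f_\gamma(x,u)=b-Mx$ and $g_\gamma(\theta,x,u)=d-Bx$ on $\K$, where $b,M,d,B$ depend on the modes and continuously on $u$. Assume that
\[
\langle M\xi,\xi\rangle>0\ \text{ whenever }M\xi\ne0,\qquad |\xi-B\xi|<|\xi|\ \text{ whenever }B\xi\ne0 .
\]
(This holds, for instance, for symmetric matrices with $M\ge0$ and $0\le B\le I$.) Then the conclusions of Theorem \ref{T2} hold for every cost and all rates satisfying Condition \ref{Csupp}.
\end{corollary}

\section{Examples of Application}\label{S4}

\subsection{Phage $\lambda$ with Concentration-Dependent Propensities}

In the model of \cite[Section 4.3]{G}, the mode describes the promoter, and $x\in\K=[0,\alpha]^2$ gives the concentrations of the repressor and of its dimer. The control is $(u,v)\in[0,1]^2$. The vector field is $f=uvF$, where
\[
F(x)=\Big(-\tfrac2\alpha x_1^2+2x_2-x_1,\ \tfrac1\alpha x_1^2-x_2\Big).
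\]
Each jump acts on one coordinate by $t\mapsto\max(0,\min(\alpha,t+j))$ for some $j\in\mathbb Z$. In \cite{G}, reaction $i$ has rate $k_i(u+u_0)$ with $k_i,u_0>0$. Thus binding does not depend on the amount of dimer.

\begin{proposition}
Give the reactions of this model arbitrary positive continuous rates, uniformly Lipschitz in $x$. Then Theorem \ref{T2} applies for every cost. If the rates are $k_i(u+u_0)+\sqrt{uv}\,\phi_i(x)$ with $\phi_i\ge0$ Lipschitz, then Theorem \ref{T1} applies.
\end{proposition}

\begin{proof}
Condition \ref{Csupp} is clear. Use the norm $|\xi|^2=\xi_1^2+2\xi_2^2$. With $s=(x_1+y_1)/\alpha\in[0,2]$,
\[
-\langle F(x)-F(y),\xi\rangle=(2s+1)\xi_1^2-2(1+s)\xi_1\xi_2+2\xi_2^2 .
\]
This form has determinant $1+2s-s^2\ge1$ and trace at most $7$, so it is at least $|\xi|^2/14$. Since $F$ is Lipschitz, the flows satisfy Condition \ref{Cconf}(i) with $D_\gamma=\frac{uv}{14}I$. A jump multiplies one coordinate of $\xi$ by some $t\in[0,1]$, and $1-t^2\ge(1-t)^2$. Hence the jumps satisfy (i) with $D_\gamma(\theta,\cdot)=0$.

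Let $A$ be an end component. If $uv>0$ somewhere on $A$, then $\Pi=0$ and (ii) is trivial. Otherwise $f=0$ on $A$ and $\Pi=I$. Along the orbit of $x$, the $i$-th coordinate then stays in the finite set $[0,\alpha]\cap(\{0,\alpha,x_i\}+\mathbb Z)$.

For the last assertion, use the same control at $x$ and $y$. Then $\chi\le Cuv|\xi|^2$ for some $C$, and \eqref{ent1} holds for small $\kappa$.
\end{proof}

The first assertion covers, for example, mass-action binding with a basal level, at rate $k_i(u+u_0)(x_2+\epsilon)$ with $\epsilon>0$. We do not claim uniform convergence for such rates.

\subsection{Affine Systems and a Discontinuous Limit}

\begin{proof}[Proof of Corollary \ref{Caff}]
Take $D_\gamma(u)=(M+M^*)/2$ and $D_\gamma(\theta,u)=I-(I-B)^*(I-B)$. These matrices are nonnegative, with kernels $\ker M$ and $\ker B$. This gives Condition \ref{Cconf}(i).

Let $e\in E^\perp$, $(\gamma,u)\in A$ and $\theta\in S_\gamma(u)$. Then $Me=0$ and $(M+M^*)e=0$, so $M^*e=0$. Also $Be=0$. A linear map of norm at most one has the same fixed vectors as its adjoint, so $B^*e=0$. Therefore $\langle f_\gamma(\cdot,u),e\rangle$ and $\langle g_\gamma(\theta,\cdot,u),e\rangle$ are constant on $\K$. Both constants vanish, because the flow and the jump map send the bounded set $\K$ into itself. Hence $\Pi f=\Pi g=0$, which gives (ii).
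\end{proof}

\begin{proposition}\label{Pdisc}
There is a system in $\R^2$ that satisfies the hypotheses of Corollary \ref{Caff} and has a discontinuous limit value. For this system, $(v^\delta)$ is not totally bounded in $C(\X)$.
\end{proposition}

\begin{proof}
The state is $(x,b)\in[-1,1]\times[0,\frac14]$, the control is $a\in[0,1]$, and $f=0$. There are four working modes $(i,s)\in\{0,1\}\times\{-1,1\}$ and one absorbing mode $\partial$. Let $\mu$ be the projection of $x+b$ on $[-\frac34,\frac34]$.

From $(i,s)$ the process jumps to $(1-i,\pm1)$ at rate $(1\pm\mu)/2$, and $x$ then becomes $x+a(\pm1-x)$. It jumps to $\partial$, without moving, at rate $a^{3/2}$. The coordinate $b$ never changes. The cost is $1$ in $\partial$ and $\min\{1,(2-4x)^+\}$ in the working modes. The hypotheses of Corollary \ref{Caff} hold. We start in a working mode with $x=0$.

Let $b>0$. Use a constant control $a>0$ until the first time $\varsigma$ at which $x\ge\frac12$ or the mode is $\partial$, and use the control $0$ afterwards. Before $\varsigma$, the drift of $x$ is $a(\mu-x)\ge ab$. Dynkin's formula gives $\E\varsigma\le1/(ab)$. The probability of reaching $\partial$ is thus $a^{3/2}\E\varsigma\le\sqrt a/b$. On the complementary event the cost is zero after $\varsigma$. Letting $a\to0$ gives $v^*=0$.

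Let $b=0$. Put $\varphi=1+x^2$ in the working modes and $\varphi=0$ in $\partial$. We have $x(\mu-x)\le0$ and $2x\mu\ge x^2$. In a working mode, the generator applied to $\varphi$ is therefore
\[
2ax(\mu-x)+a^2(1-2x\mu+x^2)-a^{3/2}(1+x^2)\le a^2-a^{3/2}\le0 .
\]
So $\E\varphi\le1$ at all times, under every control. The probability of being in a working mode with $x\ge\frac14$ is then at most $16/17$. Elsewhere the cost is $1$, so $v^*\ge1/17$.

Finally, a totally bounded family in $C(\X)$ that converges pointwise converges uniformly, and its limit is continuous.
\end{proof}

\subsection{Two Nonexpansive Systems without a Limit Value}

\begin{proposition}\label{Pneg}
In each of the following classes there is an uncontrolled system for which, at some initial state, neither $v^\delta$ nor $V_T$ converges:

(a) systems with linear isometric flows, $g=0$ and positive Lipschitz rates;

(b) systems that satisfy all the hypotheses of Corollary \ref{Caff} except Condition \ref{Csupp}.
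\end{proposition}

By (a), the inequalities of \cite[Condition 5]{G} on $\K$ are not enough once the rates depend on the state. The example is a continuous-time relative of the quasi-periodic random walks studied in \cite{CG}. Such walks are known to have several stationary measures on some higher-dimensional tori; see \cite{Cz}.

\begin{proof}
(a) Let $\varrho\in(\frac23,1)$ solve $\varrho^3+\varrho=1$. This cubic is irreducible over $\mathbb Q$, and its other two roots have modulus $\varrho^{-1/2}$. Put $\omega=(1,\varrho,\varrho^2)$. Let $n_0,n_1,n_2$ be the canonical basis of $\mathbb Z^3$, and let $n_{k+3}=n_k-n_{k+1}$. Then $n_k\cdot\omega=\varrho^k$ and $|n_k|=O(\varrho^{-k/2})$.

Let $\K\subset\R^6$ be the product of three unit circles, with angles $\vartheta$. For $\beta\ge2$, the function
\[
\phi(\vartheta)=2\beta\sum_{k\ge0}(k+1)\varrho^k\sin(2n_k\cdot\vartheta)
\]
is of class $C^1$. Take $\M=\{-1,1\}$, the flows $\dot\vartheta=\gamma\omega$, the switching rates $\lambda_\gamma=1+(\gamma\phi)^+$ and the cost $h=\cos\vartheta_1$.

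The line $\vartheta=s\omega$ is invariant and dense in $\K$. On it, $\phi(s\omega)=\Psi'(s)$, where
\[
\Psi(s)=\beta\sum_{k\ge0}(k+1)\big(1-\cos(2\varrho^ks)\big).
\]
For $|s|\ge1$, let $k$ be the first index with $\varrho^k|s|\le1$. Then $k\ge2\log|s|$ and $1-\cos(2\varrho^ks)\ge\frac12$, so $\Psi(s)\ge\beta(\frac12+\log|s|)$. Also $\Psi(s)>\Psi(0)=0$ for $0<|s|\le1$. Hence $e^{-\Psi}ds$ can be normalized to a probability $\nu$, which concentrates at $0$ as $\beta\to\infty$. Fix $\beta$ such that $\bar h=\int\cos s\,\nu(ds)>\frac12$.

The process $(\gamma,s)$ is a zig-zag process \cite{BFR}. Since $\lambda_\gamma-\lambda_{-\gamma}=\gamma\Psi'$, an integration by parts shows that the product of the uniform law on $\M$ with $\nu$ is invariant. This law is ergodic. Indeed, on any bounded time interval there is a positive probability of no switch. So each of the two sections of an invariant set is translation invariant up to null sets, and is therefore null or conull. Since the rates are positive, the two sections are of the same kind.

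By the ergodic theorem, $V_T(\gamma,s\omega)$ and $v^\delta(\gamma,s\omega)$ tend to $\bar h$ for almost every $s$. Translation by $(\pi,0,0)$ preserves the dynamics and changes the sign of $h$. Thus the limit is $\bar h$ on one dense set and $-\bar h$ on another. The functions $V_T$ and $v^\delta$ are continuous. By Baire's theorem, on a dense $G_\delta$ set their upper limits are at least $\frac12$ and their lower limits are at most $-\frac12$.

(b) Take $\K=[0,1]$, $\M=\{0,1\}$, $f=0$ and $h=\gamma$. The mode switches at rate $x$, and $x$ is then divided by $100$. Start from $(0,1)$ and let $\delta=10\cdot100^{-k}$. The probability that exactly $k$ jumps occur before an independent exponential time of rate $\delta$ is
\[
\frac{10}{11}\prod_{j<k}\frac1{1+100^j\delta}\ge\frac{10}{11}\Big(1-\frac{10}{99}\Big)>\frac34 .
\]
So $v^\delta>\frac34$ for odd $k$ and $v^\delta<\frac14$ for even $k$. By the second formula in \eqref{compare}, $V_T$ does not converge either.
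\end{proof}

\section{Proof of the First Main Result (Theorem \ref{T1})}\label{S5}

Steps 1 and 2 use none of the conditions of Section \ref{S3}. They reduce both theorems to an estimate on ergodic measures. Step 3 builds the coupling.

\subsection{Step 1: A Lower Bound}

\begin{lemma}\label{Llow}
If $w\in\mathcal W$, then $\liminf_{T\to\infty}\inf_{z,\sigma}\big(J_T(z,\sigma)-w(z)\big)\ge0$.
\end{lemma}

\begin{proof}
The map $m\mapsto\int(w-c)\,dm$ is affine and upper semicontinuous. By Bauer's principle, its maximum over $\mathcal I$ is attained at an extreme point. Hence it is nonpositive on $\mathcal I$.

Take any $z_j$, $\sigma_j$ and $n_j\to\infty$. Let $m_j$ be the average of the laws of $(Z_{k-1},r_k)$ for $1\le k\le n_j$. By telescoping, every limit point of $(m_j)$ lies in $\mathcal I$. Since $w(Z_k)$ is a submartingale, $w(z_j)\le\int w\,dm_j$. Therefore
\[
\limsup_j\Big(w(z_j)-\frac{C_{n_j}(z_j,\sigma_j)}{n_j}\Big)\le\limsup_j\int(w-c)\,dm_j\le0 .
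\]
We conclude by \eqref{compare}.
\end{proof}

\subsection{Step 2: Reduction to Ergodic Measures}

Let $\mathcal G$ be the set of functions $\psi\in C(\X)$ for which there are a strategy $\sigma$ and a constant $B$ with
\[
C_n(z,\sigma)\le n\psi(z)+B\quad\text{for all }z\text{ and }n .
\]
Put $W=\inf_{\psi\in\mathcal G}\psi$. This function is upper semicontinuous, with values in $[0,1]$. It can be bounded locally:
\begin{equation}\label{local}
\begin{gathered}
\text{if }C_n(\cdot,\sigma)\le na+B\text{ for all }n\text{ on a neighborhood of }z,\\
\text{then }W(z)\le a .
\end{gathered}
\end{equation}
Indeed, there is a continuous $\psi\ge a$ with $\psi(z)=a$ and $\psi\ge1$ outside the neighborhood, and it belongs to $\mathcal G$.

\begin{proposition}\label{Pred}
Suppose that $W\le\bar c(m)$ holds $m_0$-almost everywhere, for every ergodic $m$. Then conclusions (i)--(iii) of Theorem \ref{T2} hold with $v^*=W$.
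\end{proposition}

\begin{proof}
The set $\mathcal G$ is stable under minima, since the strategy may be chosen according to the initial state. By Lindel\"of's property, there is a sequence $\psi_j\in\mathcal G$ decreasing to $W$. Playing $r$ for one stage and then the strategy attached to $\psi_j$ shows that $P\psi_j(\cdot,r)\in\mathcal G$. By monotone convergence, $W\le PW(\cdot,r)$. Hence $W\in\mathcal W$.

By Lemma \ref{Llow} and \eqref{compare}, the costs $J_T$ and $J^\delta$ of all strategies are at least $W-o(1)$, uniformly. By \eqref{compare}, those of the strategy attached to $\psi_j$ are at most $\psi_j+o(1)$, uniformly. So $W$ is the uniform value. By Lemma \ref{Llow}, it dominates every element of $\mathcal W$. By Lemma \ref{Ldpp}, $v^\delta\to W$ pointwise. If $W$ is continuous, then $\psi_j\to W$ uniformly by Dini's theorem, so $v^\delta\to W$ uniformly. The converse holds because $v^\delta$ is continuous.

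It remains to bound $V_T$ from above using admissible controls only. We use a constant-payoff argument in the spirit of \cite{SVV}. Let $T_j\to\infty$. Let $(z_j)$ be a constant sequence or, if $W$ is continuous, an arbitrary one. Choose admissible controls $u^j$ with $J^{1/T_j}(z_j,u^j)-W(z_j)\to0$, and put
\[
a_j(s)=J_{sT_j}(z_j,u^j)-W(z_j).
\]
Then $|a_j|\le1$ and $\liminf_ja_j(s)\ge0$ for each $s>0$. By \eqref{compare}, $\int se^{-s}a_j\,ds\to0$. Hence $\int se^{-s}|a_j|\,ds\to0$. The functions $a_j$ are 1-Lipschitz on $[1,\infty)$, so $a_j(1)\to0$. Thus $\limsup_j(V_{T_j}(z_j)-W(z_j))\le0$.
\end{proof}

\subsection{Step 3: Coupling and Change of Measure}

\begin{lemma}\label{Lcoup}
Assume Condition \ref{Cent} on $A$, and put $L'=\sqrt2L+\kappa^{-1/2}$. Let $z=(\gamma,x)$ and $\sigma$ be such that, almost surely, $(\Gamma_{k-1},u_k)\in A$ for all $k$. Then there is a strategy $\sigma'$ with
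\[
C_n((\gamma,y),\sigma')\le C_n(z,\sigma)+nL'|x-y|\quad\text{for all }y\in\K\text{ and }n\ge1 .
\]
\end{lemma}

\begin{proof}
\emph{Lifting one stage.} In this paragraph, $\gamma,x,y$ are arbitrary. Let $\Xi$ be the set of $(\gamma,x,y,u,u')$ that satisfy $(\gamma,u)\in A$, \eqref{ent1} and \eqref{ent2}. It is closed, so there is a Borel selector $u'=\hat u(\gamma,x,y,u)$.

Let $r$ be carried by $\{u:(\gamma,u)\in A\}$, and let $(x_t)$ be its trajectory from $x$. A \emph{lift} of $r$ is a relaxed control $\tilde r$ on $\U^2$ with first marginal $r$ such that
\begin{equation}\label{lift}
\int_0^\infty\!\!\int e^{-t}\operatorname{dist}\big((\gamma,x_t,y_t,u,u'),\Xi\big)\,\tilde r_t(du,du')\,dt=0 ,
\end{equation}
where $(y_t)$ is the trajectory from $y$ under the second marginal.

To see that lifts exist, let $j\ge1$. On the successive intervals $[i/j,(i+1)/j)$, define $\tilde r^j_t$ as the image of $r_t$ under $u\mapsto(u,\hat u(\gamma,x_{i/j},y^j_{i/j},u))$, where $y^j$ is the trajectory built so far. For $\tilde r^j$, the integral in \eqref{lift} is $O(1/j)$. This integral is continuous in $(x,y,\tilde r)$, so every limit point of $(\tilde r^j)$ is a lift. By the same continuity, the correspondence of lifts has closed graph. We fix a Borel selector.

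\emph{Two laws.} We run a virtual state $(\Gamma_k,X_k)$ from $(\gamma,x)$ together with a real state $(\Gamma_k,Y_k)$ from $(\gamma,y)$. At stage $k$, the strategy $\sigma$ is applied to the virtual history and gives $r_k$. The triple $(\tau_k,u_k,u_k')$ is drawn from the lift of $r_k$. Both states then jump with the same $\theta_k$, using $u_k$ and $u'_k$ respectively. Under the law $\PP$, the mode $\theta_k$ is drawn from $q_{\Gamma_{k-1}}(\cdot,X_{k-},u_k)$. Under the law $\QQ$, it is drawn from $q_{\Gamma_{k-1}}(\cdot,Y_{k-},u'_k)$.

Under $\PP$, the virtual history has the law given by $\sigma$. Since $\chi<\infty$ on $\Xi$, every jump is also possible for the real state, which therefore stays in $\K$.

Under $\QQ$, a jump may be impossible for the virtual state, or $r_k$ may have no lift. On these $\PP$-null histories, the real state continues with a fixed control. With this convention, the real history under $\QQ$ is generated by a strategy $\sigma'$. The controller plays the second marginal of the lift, observes $(\tau_k,u'_k,\theta_k)$, and uses the seed to draw $u_k$ from its conditional law given $(\tau_k,u'_k)$.

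\emph{Estimates.} Put $\xi_k=X_k-Y_k$ and $\xi_{k-}=X_{k-}-Y_{k-}$, and let $\chi_k$ be the value of $\chi$ at the $k$-th ring. A Lipschitz function $\Phi$ of time satisfies $\E\Phi(\tau)-\Phi(0)=\E\Phi'(\tau)$. We apply this to the squared distance during a stage and add the effect of the jump. By \eqref{ent1},
\[
\E_\PP|\xi_k|^2-\E_\PP|\xi_{k-1}|^2\le-\kappa\,\E_\PP\chi_k .
\]
Hence $\E_\PP|\xi_k|^2\le|x-y|^2$ and $\kappa\sum_k\E_\PP\chi_k\le|x-y|^2$. A jump is fictitious with conditional probability at least $\frac12$, so $\E_\PP|\xi_{k-}|^2\le2|x-y|^2$.

Let $\lambda$ and $\lambda'$ be the total rates of the virtual and the real state at a ring. By the Cauchy--Schwarz inequality, $(\lambda-\lambda')^2\le\lambda'\chi$. The relative entropy between the two laws of $\theta_k$ is at most their $\chi^2$ divergence, which is
\[
\chi_k+\frac{(\lambda-\lambda')^2}{1-\lambda'}\le2\chi_k .
\]
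By the chain rule, the relative entropy of $\PP$ with respect to $\QQ$ on any finite number of stages is at most $2|x-y|^2/\kappa$. By Pinsker's inequality, their total variation distance is at most $|x-y|/\sqrt\kappa$. Using \eqref{ent2}, the real stage cost $H'_k\in[0,1]$ thus satisfies
\[
\E_\QQ H_k'\le\E_\PP H_k'+\frac{|x-y|}{\sqrt\kappa}\le\E_\PP H_k+L'|x-y| .
\]
Summing over $k$ proves the lemma.
\end{proof}

\subsection{Step 4: Proof of Theorem \ref{T1}}

For an ergodic $m$, let $A(m)$ be the support of the law of $(\Gamma_0,u_1)$ in the stationary sequence.

\begin{lemma}\label{Lent}
If $m$ is ergodic and $A(m)$ satisfies Condition \ref{Cent}, then $W\le\bar c(m)$ $m_0$-almost everywhere.
\end{lemma}

\begin{proof}
For $m_0$-almost every $z$, the pair $(z,\sigma_m)$ satisfies the hypothesis of Lemma \ref{Lcoup}, and $C_n(z,\sigma_m)/n\to\bar c(m)$ by the ergodic theorem. For such $z$ and any $\eps>0$, Lemma \ref{Lcoup} gives $C_n(\cdot,\sigma')\le n(\bar c(m)+\eps)+B$ near $z$, for some $B$. Now apply \eqref{local}.
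\end{proof}

\begin{proof}[Proof of Theorem \ref{T1}]
Condition \ref{Cent} passes to closed subsets, so Lemma \ref{Lent} and Proposition \ref{Pred} apply. Let $\psi\in\mathcal G$, and apply Lemma \ref{Lcoup} to the strategy attached to $\psi$. By \eqref{local}, $W(\gamma,y)\le\psi(\gamma,x)+L'|x-y|$. Taking the infimum over $\psi$ gives the Lipschitz bound. In particular $W$ is continuous, so the convergence is uniform.
\end{proof}

\section{Proof of the Second Main Result (Theorem \ref{T2})}\label{S6}

We assume Condition \ref{Csupp} and fix an ergodic $m$. We write $A=A(m)$ and $\bar c=\bar c(m)$, and we let $\PP$ be the law of the stationary sequence.

Step 1 shows that $A$ is an end component. When $A$ satisfies Condition \ref{Cconf}, we enclose the stationary regime in an invariant set $\mathcal S$, on which the stationary controls contract (Steps 2 and 3). We then attain an average cost close to $\bar c$ from every point of $\mathcal S$ (Step 4), and finally from a neighborhood of $\mathcal S$ (Step 5).

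\subsection{Step 1: The End Component of an Ergodic Measure}

Let $(\gamma,u)\in A$ and $\theta\in S_\gamma(u)$. Then $\theta\in S_\gamma(u')$ for all $u'$ near $u$. By Condition \ref{Csupp}, $\PP(\Gamma_0=\gamma,\Gamma_1=\theta)>0$. By stationarity, $\theta\in\M_A$. Moreover, almost every trajectory visits each mode of $\M_A$ infinitely often, and it changes mode only along edges of $A$. So the graph is strongly connected, and $A$ is an end component.

If $A$ satisfies Condition \ref{Cent}, Lemma \ref{Lent} applies. From now on we assume that $A$ satisfies Condition \ref{Cconf}, and we use the corresponding inner product.

\subsection{Step 2: An Invariant Set}

The \emph{label} of a state is $\ell(\gamma,x)=(\gamma,\Pi x)$. By Condition \ref{Cconf}(ii), almost every trajectory has finitely many labels. By ergodicity, these labels almost surely meet every open set charged by the law of $\ell(Z_0)$. So this law has a finite support $F$. Put
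\[
\mathcal S=\{z\in\X:\ell(z)\in F\}.
\]
This set is compact, and $m_0(\mathcal S)=1$. For $i\in F$, let $\PP_i=\PP(\,\cdot\mid\ell(Z_0)=i)$, and let $U_i$ be the support of the law of $u_1$ under $\PP_i$. If $\gamma$ is the mode of $i$, then $\{\gamma\}\times U_i\subset A$.

We call $(r,\tau,u,\theta)$ \emph{feasible at $i$} if $r$ is carried by $U_i$, $u\in U_i$ and $\theta\in S_\gamma(u)\cup\{\gamma\}$. Such a quadruple acts on any $x\in\K$, by the flow in mode $\gamma$ during time $\tau$ followed by the jump to $\theta$.

\begin{lemma}\label{Linv}
(a) If $r$ is carried by $U_i$ and is played from any state with the mode of $i$, the resulting quadruple is almost surely feasible at $i$.

(b) A quadruple feasible at $i$ acts on $\K$ by a 1-Lipschitz map that preserves the relation $x-y\in E$. It sends the states of label $i$ into $\mathcal S$.
\end{lemma}

\begin{proof}
Part (a) follows from Condition \ref{Csupp}, and the first sentence of (b) from Condition \ref{Cconf}.

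Flows and fictitious jumps do not change the label. Fix $x$ with $\ell(\gamma,x)=i$. After a jump to $\theta\in S_\gamma(u)$, the label is $(\theta,\Pi(x+g_\gamma(\theta,x,u)))$, which is continuous in $u$. Consider the open set $\{u:\theta\in S_\gamma(u)\}$. By stationarity and Condition \ref{Csupp}, the new label lies in $F$ for almost every $u$ in this set, with respect to the law of $u_1$ under $\PP_i$. Since $F$ is closed, it lies in $F$ for every $u\in U_i$ in this set.
\end{proof}

A strategy is \emph{confined} if, along every feasible history starting in $\mathcal S$, it plays a control carried by $U_i$ whenever the label is $i$. After changing $K_m$ on an $m_0$-null set, we may assume that $\sigma_m$ is confined.

\subsection{Step 3: Contraction along the Stationary Sequence}

Let $\Phi_n:\K\to\K$ be the composition of the maps given by the first $n$ stages of the stationary sequence. With the convention $\sup\emptyset=0$, put
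\[
\Lambda_n=\sup\Big\{\frac{|\Phi_nx-\Phi_ny|}{|x-y|}:\ x,y\in\K,\ x-y\in E\setminus\{0\}\Big\}\le1 .
\]

\begin{lemma}\label{Lcontr}
Almost surely, $\sum_{n\ge0}\Lambda_n<\infty$.
\end{lemma}

\begin{proof}
Set $D_\gamma(\gamma,u)=0$ and
\[
G_n=\sum_{k=1}^n\Big(\int_0^{\tau_k}\!\!\int D_{\Gamma_{k-1}}(u)\,r_{k,t}(du)\,dt+D_{\Gamma_{k-1}}(\theta_k,u_k)\Big).
\]
Then $\E G_1=\E[D_{\Gamma_0}(u_1)+D_{\Gamma_0}(\theta_1,u_1)]$. Suppose that $\langle\E G_1e,e\rangle=0$. By continuity and Condition \ref{Csupp}, the matrices $D_\gamma(u)$ and $D_\gamma(\theta,u)$ annihilate $e$ for all $(\gamma,u)\in A$ and $\theta\in S_\gamma(u)$. Thus $e\in E^\perp$. So $\E G_1$ is positive definite on $E$. By the ergodic theorem, almost surely so is $G_n$ for large $n$.

We claim that $\Lambda_n<1$ along any feasible history for which $G_n$ is positive definite on $E$. Otherwise there are pairs $(x^j,y^j)$, with differences in $E$, whose ratios tend to $1$. Let $\eta^j_t$ be the difference of the two trajectories divided by $|x^j-y^j|$. We may assume that $\eta^j_0$ tends to a unit vector $e\in E$.

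The total decrease of $|\eta^j|^2$ over the $n$ stages tends to $0$. It is a sum of nonnegative terms: the integrals of $-2\langle\Delta f,\xi\rangle/|x^j-y^j|^2$ against $r_{k,t}(du)\,dt$, and the losses at the $n$ jumps. Along a subsequence, the integrands tend to $0$ almost everywhere. By Condition \ref{Cconf}(i), the quotient $\Delta f/|x^j-y^j|$ then tends to $0$ almost everywhere. It is bounded by the Lipschitz constant of $f$. In the same way, $\Delta g_{\theta_k}/|x^j-y^j|\to0$ at each jump. By dominated convergence, $\eta^j_t\to e$ uniformly over the $n$ stages.

Using Condition \ref{Cconf}(i) again, the total decrease has lower limit at least $\langle G_ne,e\rangle>0$. This contradiction proves the claim.

By Lemma \ref{Linv}(b), $\log\Lambda_n$ is a nonpositive subadditive sequence over an ergodic shift. Kingman's theorem shows that $\frac1n\log\Lambda_n$ converges almost surely to $\inf_n\frac1n\E\log\Lambda_n$. By the claim, this constant belongs to $[-\infty,0)$.
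\end{proof}

\subsection{Step 4: A Good Strategy on the Invariant Set}

Let $R$ be the diameter of $\K$. Let $L_h$ be a Lipschitz constant of $h$ in $x$, and let $L_q$ be $|\M|$ times a common Lipschitz constant of all the functions $q_\gamma(\theta,\cdot,u)$.

\begin{lemma}\label{Lon}
For every $\eps>0$ there are a confined strategy $\sigma_1$ and an integer $n_0$ such that $C_{n_0}(z,\sigma_1)\le n_0(\bar c+2\eps)$ for all $z\in\mathcal S$.
\end{lemma}

\begin{proof}
An \emph{attempt} from a real state $z\in\mathcal S$ of label $i$ runs as follows. Draw a virtual state $Z_0$ from $m_0(\,\cdot\mid\ell=i)$. At stage $k$, play a control $r_k$ drawn from $K_m(Z_{k-1},\cdot)$, and apply the observed outcome to the virtual state as well. By Lemma \ref{Linv}, both states stay in $\mathcal S$ and have the same label. The real position $Y$ is a function of $z$ and of the virtual history, and
\begin{equation}\label{dist}
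|X_{k-}-Y_{k-}|\le R\Lambda_{k-1}.
\end{equation}

Let $\QQ_z$ be the law of the virtual history during the attempt. It differs from $\PP_i$ only because $\theta_k$ is drawn with the rates at $Y_{k-}$ instead of those at $X_{k-}$. On the first $n$ stages, its density with respect to $\PP_i$ is therefore at least $\zeta_1\cdots\zeta_n$, where
\[
\zeta_k=\min\Big\{\frac{q_{\Gamma_{k-1}}(\theta_k,y,u_k)}{q_{\Gamma_{k-1}}(\theta_k,X_{k-},u_k)}:\ y\in\K,\ |y-X_{k-}|\le R\Lambda_{k-1}\Big\}.
\]
The variables $\zeta_k$ do not depend on $z$, and $0<\zeta_k\le1$ by Condition \ref{Csupp}.

Under $\PP_i$, the conditional expectation of $1-\zeta_k$ given the first $k-1$ stages is at most $L_qR\Lambda_{k-1}$. By Lemma \ref{Lcontr}, these bounds are almost surely summable. The conditional Borel--Cantelli lemma then gives $\sum_k(1-\zeta_k)<\infty$. Hence $\zeta=\prod_k\zeta_k>0$ almost surely.

For $B>0$, consider the following event of the virtual history:
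\[
\Omega_B=\Big\{\sum_{k=1}^n\big(H_k+L_hR\Lambda_{k-1}\big)\le n(\bar c+\eps)+B\ \text{ for all }n\Big\}.
\]
By the ergodic theorem and Lemma \ref{Lcontr}, $\PP(\Omega_B)\to1$ as $B\to\infty$. Since $F$ is finite, we can fix $B$ such that
\[
p=\min_{i\in F}\E_{\PP_i}\big[\zeta\,1_{\Omega_B}\big]>0 .
\]

We say that the attempt \emph{fails} at the first $n$ for which its accumulated real cost exceeds $n(\bar c+\eps)+B$. By \eqref{dist}, it does not fail on $\Omega_B$. By the density bound, the $\QQ_z$-probability of no failure up to stage $n$ is at least $p$, for every $n$. So the attempt never fails with probability at least $p$, whatever $z\in\mathcal S$.

Let $\sigma_1$ start a new attempt from the current state after each failure. This strategy is confined, and the expected number of attempts is at most $1/p$. At any time, each attempt has cost at most $B+1$ more than $\bar c+\eps$ per stage. Hence
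\[
C_n(z,\sigma_1)\le n(\bar c+\eps)+(B+1)/p\quad\text{for all }z\in\mathcal S .
\]
It remains to take $n_0\ge(B+1)/(p\eps)$.
\end{proof}

\subsection{Step 5: Extension to a Neighborhood and Conclusion}

Outside $\mathcal S$, the distance to $\mathcal S$ need not decrease, so the error in the rates may last forever. It does not accumulate, because Lemma \ref{Lon} holds at \emph{every} point of $\mathcal S$ and the comparison can be restarted every $n_0$ stages.

\begin{lemma}\label{Lnear}
We have $W\le\bar c$ on $\mathcal S$.
\end{lemma}

\begin{proof}
Let $\eps$, $\sigma_1$ and $n_0$ be as in Lemma \ref{Lon}. Choose $\eta>0$ with $(L_h+n_0L_q)\eta\le\eps$. Let $\mathcal S^\eta$ be the set of $(\gamma,y)\in\X$ such that $|x-y|\le\eta$ for some $(\gamma,x)\in\mathcal S$. It is a neighborhood of $\mathcal S$ in $\X$.

From $\mathcal S^\eta$ we define a strategy $\sigma_2$ by blocks of $n_0$ stages. At the start of a block, select such a point $(\gamma,x)\in\mathcal S$ in a Borel way. During the block, play $\sigma_1$ as if the process had started from $(\gamma,x)$, using the observed outcomes.

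By Lemma \ref{Linv}(a), these outcomes are feasible for the trajectory from $(\gamma,x)$. By Lemma \ref{Linv}(b), that trajectory stays in $\mathcal S$ and within distance $\eta$ of the real one. So the next block again starts in $\mathcal S^\eta$.

At each stage, the real law of $\theta_k$ is within total variation distance $L_q\eta$ of its law under $\sigma_1$ from $(\gamma,x)$. Over the block, the two laws are thus within $n_0L_q\eta$ of each other. Along a given history, the two stage costs differ by at most $L_h\eta$. The conditional expected cost of a block is therefore at most
\[
C_{n_0}((\gamma,x),\sigma_1)+n_0(L_h+n_0L_q)\eta\le n_0(\bar c+3\eps).
\]
Hence $C_n(\cdot,\sigma_2)\le n(\bar c+3\eps)+n_0$ on $\mathcal S^\eta$ for all $n$. By \eqref{local}, $W\le\bar c+3\eps$ on $\mathcal S$, and $\eps$ is arbitrary.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T2}]
Let $m$ be ergodic. By Step 1, $A(m)$ is an end component. Depending on the condition that it satisfies, Lemma \ref{Lent} or Lemma \ref{Lnear} gives $W\le\bar c(m)$ $m_0$-almost everywhere. Proposition \ref{Pred} concludes the proof.
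\end{proof}

\section{Appendix}

We prove Lemma \ref{Ldpp} by the usual first-jump argument (see \cite[Chapter 4]{Davis}). Let $(x_t)$ be the trajectory from $(\gamma,x)$ under $r$. For $\varphi\in C(\X)$, put
\begin{gather*}
\lambda_t=\int\lambda_\gamma(x_t,u)\,r_t(du),\qquad e_t=\exp\Big(-\delta t-\int_0^t\lambda_s\,ds\Big),\\
b_t^\varphi=\int\Big(\delta h(\gamma,x_t,u)+\sum_{\theta\ne\gamma}q_\gamma(\theta,x_t,u)\,\varphi\big(\theta,x_t+g_\gamma(\theta,x_t,u)\big)\Big)r_t(du),\\
\mathcal T\varphi(\gamma,x)=\min_{r\in\mathcal R}\int_0^\infty e_tb_t^\varphi\,dt .
\end{gather*}
The last integral is continuous in $(x,r)$. So $\mathcal T$ maps $C(\X)$ into itself, and it is a contraction of ratio at most $(1+2\delta)^{-1}$. Let $v$ be its fixed point.

Iterating $v=\mathcal Tv$ over the successive jumps shows that every admissible control costs at least $v$. Conversely, fix a countable dense family of ordinary controls in $\mathcal R$; their values may be taken in any dense subset of $\U$. After each jump, use the first control of this family that is $\eps$-optimal in $\mathcal Tv$. This control is admissible, and it costs at most $v+\eps(1+2\delta)/(2\delta)$. Hence $v^\delta=v$, which is continuous.

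Now fix $r$. By concatenation of controls, the continuous function
\[
N_t=\int_0^te_sb^v_s\,ds+e_tv(\gamma,x_t)
\]
is nondecreasing. Thus $\int_0^\infty e^{-(1+\delta)t}e_t^{-1}\,dN_t\ge0$. After an integration by parts, this reads
\[
v(\gamma,x)\le\int_0^\infty e^{-(1+\delta)t}\big(b^v_t+(1-\lambda_t)v(\gamma,x_t)\big)\,dt=\E\big[e^{-\delta\tau}(\delta H+v(Z))\big].
\]
Iterating this inequality along any strategy $\sigma$ gives
\[
v(z)\le\delta\,\E\sum_{k\ge1}e^{-\delta t_k}H_k=J^\delta(z,\sigma).
\]
Since admissible controls are strategies, Lemma \ref{Ldpp} follows. \qed

\end{document}
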